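\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.86in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{\bf Which Vanishing Perturbations Select Flat Minimizers\\
in Sharpness-Aware Minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

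\begin{document}
\maketitle

\begin{abstract}
We consider sharpness-aware minimization with a constant stepsize and the
perturbation
$$
 y_k=x_k+\rho_k\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
 \qquad 0<\alpha\leq1,\qquad \rho_k^{1/\alpha}\sim b_k\to0,
$$
for an analytic function with a nondegenerate manifold of minimizers. The
number $b_k$ is the scale of the stationarity floor. We determine how fast
the floor must vanish for the method to reach both exact stationarity and a
critical point of the sharpness, defined as the largest Hessian eigenvalue on
the manifold. Among regular schedules, the answer is
$$
 \sum_k b_k^2=\infty\qquad\hbox{and}\qquad k\,b_k^2\to0 .
$$
Under these conditions, for almost every initial point and almost every
choice of factors tending to one in the radii, a bounded trajectory that
approaches the manifold clusters only at Clarke critical points of the
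sharpness, and $\norm{\nabla f(x_k)}=o(k^{-1/2})$. No eigengap is assumed and
no noise is added to the iterates. Both conditions are necessary. A faster
decay stops the selection too early, and a slower decay can make the
sharpness oscillate forever. In particular, $b_k=(k\log k)^{-1/2}$ works for
every such function, while no power law does.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be smooth, and suppose that the solutions of
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}f(x)
\end{equation}
form a manifold $M$, as is usual for overparametrized models.
Sharpness-Aware Minimization (SAM) was proposed by Foret et al.~\cite{Foret}
in order to favor the solutions at which $f$ is flat. We study it in the form
\begin{equation}\label{eq:sam}
 y_k=x_k+\rho_k\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
 \qquad x_{k+1}=x_k-h\nabla f(y_k),\qquad 0<\alpha\leq1,
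\end{equation}
where $\alpha=1$ gives the original method. The sharpness of a solution is
$$
 S(p)=\lambda_{\max}\bigl(\nabla^2f(p)\bigr),\qquad p\in M.
$$

Two things are expected from such a method: it should solve
\eqref{eq:problem}, and it should reduce $S$ as far as a local method can.
These aims compete. Adly and Le~\cite{AdlyLe} show that a constant $\rho$
leaves the stationarity floor $(L\rho)^{1/\alpha}$, where $L$ is the
Lipschitz constant of $\nabla f$; see also Si and Yun~\cite{SiYun} for
$\alpha=1$. They remove the floor by clipping the radius, and they leave open
whether the implicit bias survives. The exact convergence results of Khanh et
al.~\cite{Khanh} and of Oikonomou and Loizou~\cite{OL} do not address the
sharpness of the limit either. Dai, Ahn, and Sra~\cite{Dai} prove that a
small perturbation proportional to the gradient produces almost no motion
along $M$.

The known selection results for SAM keep the radius fixed. Bartlett, Long,
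and Bousquet~\cite{BLB} prove that on a convex quadratic SAM approaches a
two-cycle along the leading eigenvector, and that for a general function one
step from this cycle contains a gradient step on the sharpness. Wen, Ma, and
Li~\cite{WML} show that SAM follows the gradient flow of $S$ on a finite time
interval. They take both $h$ and $\rho$ small and assume that the largest
eigenvalue is simple. This last assumption is restrictive, because minimizing
a largest eigenvalue tends to make it multiple. For other methods, Ahn,
Jadbabaie, and Sra~\cite{AJS} reach approximate critical points of the trace
of the Hessian by random perturbations. MacDonald et
al.~\cite{MacDonald,MacDonaldVidal} prove local convergence of gradient
descent to a flat minimizer when $2/h$ equals the minimal sharpness.
Josz~\cite{Josz} obtains flat minima from normalized gradient descent with
slowly decreasing stepsizes when a suitable Lyapunov function exists.

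We ask which vanishing radii achieve both aims. Write
$\rho_k^{1/\alpha}\sim b_k$. Our results are the following.
\begin{itemize}
 \item Suppose that $\sum b_k^2=\infty$ and $kb_k^2\to0$. For generic
 initial points and radii, every bounded trajectory that approaches $M$
 clusters only at Clarke critical points of $S$, its sharpness converges,
 and its gradient norm is asymptotic to an explicit multiple of $b_k$
 (Theorem~\ref{thm:main}). The stepsize is any constant $h<1/L$, and the
 eigenvalues may cross or coincide. For deep linear networks the limiting
 sharpness is the global minimum.

 \item If $kb_k^2$ is monotone, both conditions are necessary
 (Theorem~\ref{thm:window}). The second one is the less expected. When it
 fails, there is a function on $\R^3$ for which an open set of trajectories
 moves back and forth along $M$ forever.

 \item On a polynomial in two variables, no radius rule with square-summable
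 gradients converges to the flattest minimizer, apart from an exact landing
 in finite time (Proposition~\ref{prop:any}). This covers clipped and
 adaptive rules.
\end{itemize}

The reason for the condition $kb_k^2\to0$ is as follows. The iterate
oscillates along one eigenvector and moves along $M$ by about $b_k^2$ per
step, so as to reduce the corresponding eigenvalue. When another eigenvalue
becomes the largest, its component may already be of size $e^{-Ck}$. It then
needs about $k$ steps to recover, as in a delayed loss of
stability~\cite{Neishtadt}. During that time the iterate travels a distance of
order $kb_k^2$ in a wrong direction. The main work is to prove, for a general
nonlinear function, that the delay is almost never much longer. We do this by
a volume estimate, which is a quantitative form of the argument used for
saddle avoidance in~\cite{Lee}.

Section~\ref{sec2} contains the assumptions and the expansion of one step.
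Section~\ref{sec3} describes the iteration at the scale of the floor. The
convergence theorem is proved in Section~\ref{sec4}, and the examples showing
that it is sharp are given in Section~\ref{sec5}. Section~\ref{sec6}
concludes.

\section{Setting and a one-step expansion}\label{sec2}

We use one assumption on the function and one on the radii.

\medskip
\noindent\textbf{Assumption 1.}
The function $f:\R^n\to\R$ is real analytic, $h>0$, and $M$ is a nonempty
embedded analytic submanifold of positive codimension. For every $p\in M$, we
have $\nabla f(p)=0$, the matrix $H(p)=\nabla^2f(p)$ is positive semidefinite
with kernel $T_pM$, and $hS(p)<1$.

\medskip
\noindent\textbf{Assumption 2.}
The radii are
\begin{equation}\label{eq:radii}
 \rho_k=(1+\delta_k\xi_k)\,b_k^\alpha .
\end{equation}
The deterministic sequences $b_k>0$ and $\delta_k\in(0,1/16]$ are
nonincreasing and tend to zero, and $b_{k+1}/b_k\to1$. The $\xi_k$ are
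independent and uniform on $[0,1]$. The iteration starts at an index
$k_0\geq1$, from a point which has a density and is independent of $(\xi_k)$.

\medskip
The iteration stops if $\nabla f(x_k)=0$. The scalar factors in
\eqref{eq:radii} can be drawn in advance. They express that the schedule is
generic, and each step remains an exact step of \eqref{eq:sam}. We denote by
$\cE$ the event that the iteration never stops, is bounded, and has all its
cluster points in $M$.

\subsection{Critical points of the sharpness}

Let $P_p$ be the orthogonal projection onto $T_pM$, and let $N_p$ be the
normal space. Put $\Gamma(p,u)=P_p\nabla^3f(p)[u,u]$. This is the gradient
on $M$ of $p\mapsto\inner{H(p)u}{u}$. Since $S$ is the maximum of these
functions over unit vectors, its Clarke subdifferential on $M$ is
\begin{equation}\label{eq:subdiff}
 \partial S(p)=\conv\{\Gamma(p,u):\ \norm u=1,\ H(p)u=S(p)u\}.
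\end{equation}
This map has a closed graph and compact convex values. We call $p$
\emph{critical} if $0\in\partial S(p)$. Every local minimizer of $S$ on $M$
is critical.

We use two facts about the o-minimal structure $\R_{\rm an,exp}$, which
contains the real powers and the restrictions of analytic functions to
compact boxes.
\begin{enumerate}[label=(F\arabic*)]
 \item The members of a definable family of sets have a uniformly bounded
 number of connected components~\cite{DM}.
 \item A locally Lipschitz definable function has finitely many Clarke
 critical values~\cite{BDLS}. Applied in finitely many analytic charts, this
 shows that $S$ has finitely many critical values on each compact subset
 of~$M$.
\end{enumerate}

\subsection{One step near the manifold}

In a tubular neighborhood of $M$, write $x=p+z$ with $p=\pi(x)\in M$ and
$z\in N_p$. Fix a compact set $K\subset M$, and let $\mu>0$ be the smallest
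positive eigenvalue of $H$ on $K$. The letters $c,C$ denote positive
constants which may depend on $f,h,\alpha,K$ and may change from line to
line. The next expansion is of the type used in~\cite{BLB,WML}.

\begin{lemma}[One step]\label{lem:step}
Let $x=p+z$ with $p\in K$ and $z\neq0$, let $r\geq0$, and suppose that
$m=\norm z+r$ is small. Put $H=H(p)$,
$$
 y=x+r\frac{\nabla f(x)}{\norm{\nabla f(x)}},\qquad
 w=z+r\frac{Hz}{\norm{Hz}},\qquad x-h\nabla f(y)=p^++z^+ .
$$
Then
\begin{equation}\label{eq:step}
 z^+=z-hHw+O(m^2),\qquad p^+=p-\frac h2\,\Gamma(p,w)+O(m^3).
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla f(x)=Hz+O(\norm z^2)$ and $\norm{Hz}\geq\mu\norm z$. Hence
$y=p+w+e$ with $e=O(m^2)$. Taylor's formula gives
$$
 x-h\nabla f(y)=p+z'-\frac h2\nabla^3f(p)[w,w]+O(m^3),
 \qquad z'=z-hH(w+e).
$$
The vector $z'$ lies in $N_p$. Thus $\pi(p+z')=p$, while
$\pi'(p+z')=P_p+O(m)$. Applying $\pi$ gives the formula for $p^+$, and
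subtraction gives the formula for $z^+$.
\end{proof}

In \eqref{eq:sam} the length of the perturbation is
$r_k=\rho_k\norm{\nabla f(x_k)}^{1-\alpha}\leq
Cb_k^\alpha\norm{z_k}^{1-\alpha}$. By Lemma~\ref{lem:step} and Young's
inequality, if $p_k\in K$ and $\norm{z_k}$ and $b_k$ are small, then
\begin{equation}\label{eq:crude}
 \norm{z_{k+1}}\leq\Bigl(1-\frac{h\mu}2\Bigr)\norm{z_k}+Cb_k,
 \qquad
 \norm{p_{k+1}-p_k}\leq C\bigl(\norm{z_k}+b_k\bigr)^2 .
\end{equation}
Since $b_{k+1}/b_k\to1$, the rescaled variable $v_k=z_k/b_k$ then satisfies,
for large $k$,
\begin{equation}\label{eq:vbound}
 \norm{v_{k+1}}\leq(1-h\mu/4)\norm{v_k}+C .
\end{equation}

We say that an orbit \emph{approaches $K$} if it never stops, $p_k\in K$ for
large $k$, and $z_k\to0$. By taking a compact exhaustion of $M$, we see that
$\cE$ is a countable union of events of this kind.

\section{The iteration at the scale of the floor}\label{sec3}

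For $p\in K$ and $H=H(p)$, define
$$
 F_p(v)=v-hHv-h\frac{H^2v}{\norm{Hv}^\alpha},\qquad
 J(p,v)=\norm v^2-\frac h2\inner{Hv}{v}-\frac h{2-\alpha}\norm{Hv}^{2-\alpha}.
$$
The map $F_p$ is defined on $N_p\setminus\{0\}$, and $J$ is continuous on
$K\times\R^n$. We also set
$$
 \Delta(p,v)=\frac{h\mu}2\norm{v+F_p(v)}^2,\qquad
 \sigma(\lambda)=\Bigl(\frac{h\lambda^2}{2-h\lambda}\Bigr)^{1/\alpha},\qquad
 \beta(\lambda)=-\frac{\alpha h}{2(2-\alpha)}\,\sigma(\lambda)^{2-\alpha}.
$$
The function $\beta$ is negative and strictly decreasing on $(0,1/h)$. For
$\alpha=1$, the function $J$ is, up to scaling, the potential of Bartlett,
Long, and Bousquet~\cite{BLB}.

\begin{lemma}[Descent of the potential]\label{lem:potential}
For $p\in K$ and $v\in N_p\setminus\{0\}$,
\begin{equation}\label{eq:potential}
 J(p,F_p(v))\leq J(p,v)-\Delta(p,v).
\end{equation}
Moreover, $\Delta(p,v)=0$ if and only if $Hv=\lambda v$ and
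$\norm{Hv}=\sigma(\lambda)$ for some $\lambda>0$. In this case
$J(p,v)=\beta(\lambda)$. The minimum of $J(p,\cdot)$ on $N_p$ is
$\beta(S(p))$.
\end{lemma}

\begin{proof}
Write $J(p,v)=\norm v^2-\Psi(v)$ and $v^+=F_p(v)$. The function $\Psi$ is
even and $h\mu$-strongly convex on $N_p$, and $\nabla\Psi(v)=v-v^+$.
Therefore
$$
 \Psi(v^+)=\Psi(-v^+)\geq\Psi(v)-\inner{v-v^+}{v+v^+}+\Delta(p,v),
$$
which is \eqref{eq:potential}. With $\tau=\norm{Hv}^{-\alpha}$, the equation
$v^+=-v$ reads $(2I-hH-h\tau H^2)v=0$. The polynomial
$2-h\lambda-h\tau\lambda^2$ has exactly one positive root. Hence $v$ is an
eigenvector and $\tau=(2-h\lambda)/(h\lambda^2)$. The converse and the value
of $J$ follow by substitution. Finally, $J(p,\cdot)$ is coercive on $N_p$ and
takes negative values. Its minimum is thus attained at a point $v\neq0$ where
its gradient $v+v^+$ vanishes.
\end{proof}

Each positive eigenvalue $\lambda$ therefore carries two-cycles with their
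own floor $\sigma(\lambda)b_k$. For $h=1/L$ and $\lambda=L$, the formula
gives the floor $(L\rho)^{1/\alpha}$ of~\cite{AdlyLe}.

\begin{lemma}[A compact trapping set]\label{lem:trap}
There is $\beta_0\in(\beta(\mu),0)$ such that every orbit which approaches
$K$ satisfies, for large $k$,
$$
 (p_k,v_k)\in\cK:=\{(p,v):\ p\in K,\ v\in N_p,\ J(p,v)\leq\beta_0\}.
$$
The set $\cK$ is compact and contains no point with $v=0$. With
$J_k=J(p_k,v_k)$ and $\Delta_k=\Delta(p_k,v_k)$,
\begin{equation}\label{eq:almost}
 J_{k+1}\leq J_k-\Delta_k+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:vbound}, there is $R$, independent of the orbit, such that
$\norm{v_k}\leq R$ for large $k$. Since
$r_k=(1+o(1))b_k\norm{H(p_k)v_k}^{1-\alpha}$, Lemma~\ref{lem:step} gives
$$
 v_{k+1}=F_{p_k}(v_k)+o\bigl(\norm{v_k}^{1-\alpha}\bigr),\qquad
 p_{k+1}-p_k\to0 .
$$
Uniform continuity of $J$ and \eqref{eq:potential} imply \eqref{eq:almost}.
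We also have $\norm{F_p(v)}\geq c\norm v^{1-\alpha}-\norm v$. We can thus
choose $c_0>0$ so that, for large $k$, the inequality $\norm{v_k}<c_0$ implies
$\norm{v_{k+1}}\geq2\norm{v_k}$ and $J_k\leq0$.

By Lemma~\ref{lem:potential}, $\Delta\geq c_1>0$ on the compact set where
$c_0\leq\norm v\leq R$ and $J\geq\beta(\mu)/2$. Choose $\beta_0<0$ with
$2\beta_0>\max\{\beta(\mu)/2,-c_1\}$. Suppose that $J_k>\beta_0$ for all
large $k$. Every step with $\norm{v_k}\geq c_0$ lowers $J_k$ by at least
$c_1-o(1)$, so $\norm{v_k}<c_0$ infinitely often. By the doubling property,
there are arbitrarily large $k$ with $\norm{v_k}<c_0\leq\norm{v_{k+1}}$. For
these $k$ we get $J_{k+2}\leq-c_1+o(1)<\beta_0$, a contradiction.

Hence $J_k\leq\beta_0$ infinitely often. The function $\Delta$ has a positive
lower bound on the compact set $\{2\beta_0\leq J\leq\beta_0\}$. By
\eqref{eq:almost}, the inequality $J_k\leq\beta_0$ is therefore preserved for
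large $k$. The properties of $\cK$ follow from coercivity and $J(p,0)=0$.
\end{proof}

We next show that few orbits remain for a long time near a cycle of a lower
eigenvalue. Let $G_\rho$ be the map $x_k\mapsto x_{k+1}$ with radius $\rho$.
With $g=\nabla f(x)\neq0$, $u=g/\norm g$, and $\tau=\rho\norm g^{-\alpha}$,
its Jacobian matrix is
\begin{equation}\label{eq:jacobian}
 G_\rho'(x)=I-h\nabla^2f(x+\tau g)
 \bigl[I+\tau(I-\alpha uu^\top)\nabla^2f(x)\bigr].
\end{equation}
Fix $\bar p\in K$, and let $\lambda_1>\dots>\lambda_m$ be the distinct
positive eigenvalues of $\bar H=H(\bar p)$. For $\eta>0$, put
\begin{align*}
 \Sigma_i(\bar p)&=\{v:\ \bar Hv=\lambda_iv,\
       \lVert\bar Hv\rVert=\sigma(\lambda_i)\},\\
 U_i&=\{(p,v):\ p\in K,\ v\in N_p,\ \norm{p-\bar p}\leq\eta,\
       \dist(v,\Sigma_i(\bar p))\leq\eta\}.
\end{align*}

\begin{lemma}[Long stays have small volume]\label{lem:thin}
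Let $i\geq2$ and let $\eta$ be sufficiently small. For fixed values of the
$\xi_j$, let $A_{k,N}$ be the set of points $x_k$ whose orbit satisfies
$(p_j,v_j)\in U_i$ for $k\leq j\leq k+N$. Then
$$
 \vol(A_{k,N})\leq Ce^{-cN}
$$
for all large $k$ and all $N\geq1$. The constants and thresholds may depend
on $\bar p$, but not on the $\xi_j$.
\end{lemma}

\begin{proof}
Let $E$ be the sum of the eigenspaces of $\lambda_1,\dots,\lambda_{i-1}$, and
let $\Pi$ be the orthogonal projection onto $E$. For
$\bar v\in\Sigma_i(\bar p)$ and $\bar u=\bar v/\norm{\bar v}$, the limiting
form of \eqref{eq:jacobian} is
$$
 T_{\bar v}=I-h\bar H-\frac{2-h\lambda_i}{\lambda_i^2}\bar H^2
       +\alpha(2-h\lambda_i)\bar u\bar u^\top .
$$
This symmetric matrix preserves $E$ and $E^\perp$. Its eigenvalues on
$E^\perp$ belong to $[-1,1]$. Those on $E$ are at most $-(1+3\kappa)$, for
some $\kappa>0$ independent of $\bar v$. Consider the cone
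$\mathcal Q=\{e:\norm{e-\Pi e}\leq\norm{\Pi e}\}$, on which
$\norm e\leq2\norm{\Pi e}$. If $\norm{T-T_{\bar v}}\leq\kappa/2$ and
$e\in\mathcal Q$, then
\begin{equation}\label{eq:cone}
 \norm{\Pi Te}\geq(1+2\kappa)\norm{\Pi e},\qquad
 \norm{Te-\Pi Te}\leq(1+\kappa)\norm{\Pi e}.
\end{equation}

Let $\eta\leq\eta_0$, $(p,v)\in U_i$, and $\norm{x-p-b_jv}\leq\eta_0b_j$. If
$\bar v$ is a point of $\Sigma_i(\bar p)$ nearest to $v$, then
$\nabla f(x)/b_j=\bar H\bar v+O(\eta_0+b_j)$. By \eqref{eq:jacobian}, we can
fix $\eta_0$ so that
\begin{equation}\label{eq:close}
 \lVert G_{\rho_j}'(x)-T_{\bar v}\rVert\leq\kappa/2
\end{equation}
for all such $x$ and all large $j$.

Take two orbits $(x_j)$ and $(\hat x_j)$ issued from $A_{k,N}$, and put
$$
 e_j=\hat x_j-x_j=\pi(\hat x_j)-\pi(x_j)+b_j(\hat v_j-v_j).
$$
We have $\Pi\pi'(\bar p)=0$, and $\Pi$ vanishes on $\Sigma_i(\bar p)$. Thus
$\norm{\Pi e_j}\leq C\eta(\norm{e_j}+b_j)$ as soon as $b_k\leq\eta$. For
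small $\eta$, it follows that
$$
 e_j\in\mathcal Q\quad\Longrightarrow\quad\norm{e_j}\leq\eta_0b_j .
$$
In this case \eqref{eq:close} holds on the segment from $x_j$ to $\hat x_j$.
Hence $e_{j+1}=Te_j$, where the mean $T$ of the Jacobian on this segment
satisfies \eqref{eq:cone}. If $e_k\in E$, induction gives $e_j\in\mathcal Q$
for $k\leq j\leq k+N$, and
$$
 (1+2\kappa)^N\norm{e_k}\leq\norm{e_{k+N}}\leq\eta_0b_{k+N}\leq1 .
$$
Every section of the bounded set $A_{k,N}$ parallel to $E$ has therefore
diameter at most $(1+2\kappa)^{-N}$. Fubini's theorem completes the proof.
\end{proof}

\section{A vanishing perturbation with flat limits}\label{sec4}

We can now state the main result.

\begin{theorem}[Stationarity and selection]\label{thm:main}
Let Assumptions~1 and~2 hold, and suppose that
\begin{equation}\label{eq:window}
 \sum_kb_k^2=\infty,\qquad k\,b_k^2\,\log\log(1/\delta_k)\longrightarrow0 .
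\end{equation}
Almost surely the iteration never stops. Almost surely on $\cE$, the
following statements hold.
\begin{enumerate}[label=\rm(\roman*)]
 \item Every cluster point $p$ of $(x_k)$ satisfies $0\in\partial S(p)$.
 \item The sequence $\lambda_{\max}(\nabla^2f(x_k))$ has a limit $S_\infty$.
 \item The gradient norms satisfy
 $$
  \norm{\nabla f(x_k)}\sim
  \Bigl(\frac{hS_\infty^2\,\rho_k}{2-hS_\infty}\Bigr)^{1/\alpha}=o(k^{-1/2}).
 $$
\end{enumerate}
If the critical points of $S$ are isolated, then $(x_k)$ converges to one of
them.
\end{theorem}

\begin{remark}\label{rem:delta}
Whenever $kb_k^2\to0$, the second condition in \eqref{eq:window} holds with
$\delta_k=\min\{1/16,\sup_{j\geq k}jb_j^2\}$. Much smaller factors are often
allowed. For example, one can take
$$
 \rho_k=\rho\,(1+k^{-2}\xi_k)\,(k\log k)^{-\alpha/2},\qquad k\geq4,
$$
with any $\rho>0$. By Fubini's theorem, for a given problem almost every such
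sequence is a deterministic schedule for which the conclusions hold from
Lebesgue-almost every initial point.
\end{remark}

The proof has three parts. We show that the law of $x_k$ cannot concentrate
too quickly, deduce that the oscillation is eventually carried by the largest
eigenvalue, and identify the motion along $M$ as a subgradient method.

\subsection{The iterates avoid very small sets}

\begin{lemma}[Absolute continuity]\label{lem:ac}
For almost every $(\xi_j)$, the conditional law of each $x_k$ has a density.
In particular, the iteration almost surely never stops.
\end{lemma}

\begin{proof}
The analytic functions $\norm{\nabla f}^2$ and $\det(I-h\nabla^2f)$ are not
identically zero, so their zero sets are null. For $x$ outside these sets,
$\rho\mapsto\det G_\rho'(x)$ is analytic on $\R$ and nonzero at $\rho=0$. By
Fubini's theorem, for almost every $\rho$ the map $G_\rho$ is a local
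diffeomorphism at almost every point. The preimage of a null set under such a
map is null. The result follows by induction.
\end{proof}

\begin{lemma}[Slow concentration]\label{lem:avoid}
There is $B>0$ with the following property. Let $A_k\subset\R^n$ be Borel
sets, which may depend measurably on the whole sequence $(\xi_j)$, such that
$\vol(A_k)\leq\delta_k^{Bk}$ for large $k$. Almost surely, if the orbit
approaches $K$, then $x_k\in A_k$ for only finitely many $k$.
\end{lemma}

\begin{proof}
Put $W_j=\{p+b_jv:(p,v)\in\cK\}$. By Lemma~\ref{lem:trap}, it is enough to
work, for each large $\ell$, on the event $\cE_\ell$ that $x_j\in W_j$ for all
$j\geq\ell$.

\emph{Step 1: one determinant.}
Fix $x\in W_j$. Then $cb_j\leq\norm{\nabla f(x)}\leq Cb_j$. Hence the number
$\tau$ in \eqref{eq:jacobian} is uniformly distributed on an interval of
length at least $c\delta_j$, contained in a fixed interval $[0,\tau_0]$. Let
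$\varphi(\tau)$ be the determinant of \eqref{eq:jacobian}. The function $f$
extends holomorphically to a complex neighborhood of $K$, and $g=O(b_j)$. For
large $j$, it follows that $\varphi$ is holomorphic and bounded by $C$ on
$|\tau|\leq4\tau_0$. Since $hS<1$ on $K$, we also have $|\varphi(0)|\geq c$.

By Jensen's formula, $\varphi$ has at most $d$ zeros $\tau_1,\tau_2,\dots$ in
$|\tau|\leq2\tau_0$, where $d\geq1$ does not depend on $x$ or $j$. Write
$\varphi(\tau)=\varphi_0(\tau)\prod_i(\tau-\tau_i)$. The maximum principle
gives $|\varphi_0|\leq C$. Moreover, $|\varphi_0(0)|\geq c$, and $\varphi_0$
has no zero in $|\tau|\leq2\tau_0$. Harnack's inequality for
$\log(C/|\varphi_0|)$ yields $|\varphi_0|\geq c$ on $[0,\tau_0]$. By
H\"older's inequality, $\int_0^{\tau_0}|\varphi|^{-1/(2d)}\leq C$. Thus, for a
constant $C_1\geq1$,
\begin{equation}\label{eq:moment}
 \mathbb E\,\bigl|\det G_{\rho_j}'(x)\bigr|^{-1/(2d)}\leq C_1/\delta_j
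 \qquad(x\in W_j).
\end{equation}

\emph{Step 2: the product of the determinants.}
The variable $\xi_j$ is independent of the past. Successive conditioning in
\eqref{eq:moment} gives
$$
 \mathbb E\prod_{j=\ell}^{k-1}
 \mathbf 1_{W_j}(x_j)\,\bigl|\det G_{\rho_j}'(x_j)\bigr|^{-1/(2d)}
 \leq(C_1/\delta_k)^k .
$$
The product exceeds $(2C_1/\delta_k)^k$ with probability at most $2^{-k}$.
Let $\Phi_k=G_{\rho_{k-1}}\circ\dots\circ G_{\rho_\ell}$. By the
Borel--Cantelli lemma, there is a constant $B_0$ such that, almost surely on
$\cE_\ell$,
\begin{equation}\label{eq:det}
 |\det\Phi_k'(x_\ell)|\geq\delta_k^{B_0k}\qquad\hbox{for all large }k.
\end{equation}

\emph{Step 3: change of variables.}
Choose a closed ball containing all the sets $W_j$. The solution sets of
$G_\rho(x)=x'$ in this ball, for $0\leq\rho\leq1$ and $x'\in\R^n$, form a
definable family. A solution with nonsingular Jacobian is isolated. By (F1),
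the number of such solutions is at most a constant $D\geq1$.

Now fix the sequence $(\xi_j)$. Let $X_k$ be the set of points $x_\ell$ such
that $x_j\in W_j$ for $\ell\leq j<k$, the inequality in \eqref{eq:det} holds
at the index $k$, and $x_k\in A_k$. The map $\Phi_k$ is at most $D^k$-to-one
on $X_k$. The area formula gives
$$
 \delta_k^{B_0k}\vol(X_k)\leq D^k\vol(A_k).
$$
With $B=B_0+\log(2D)$, we obtain $\vol(X_k)\leq2^{-k}$ for large $k$. The
points which belong to infinitely many $X_k$ form a null set. The conclusion
follows from Lemma~\ref{lem:ac} and \eqref{eq:det}.
\end{proof}

\subsection{Alignment without an eigengap}

The cycles of the largest eigenvalue form the compact set
$$
 \Sigma=\{(p,v):\ p\in K,\ H(p)v=S(p)v,\ \norm{H(p)v}=\sigma(S(p))\}.
$$

\begin{proposition}\label{prop:align}
Under the assumptions of Theorem~\ref{thm:main}, almost every orbit which
approaches $K$ satisfies $\dist((p_k,v_k),\Sigma)\to0$.
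\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. It suffices to show that almost surely this distance is
eventually at most $2\varepsilon$.

\emph{Step 1: a finite cover.}
Let $\bar p\in K$, use the notation of Lemma~\ref{lem:thin}, and put
$\beta_i=\beta(\lambda_i)$, so that $\beta_1<\dots<\beta_m$. Choose
$\eta\leq\varepsilon$ so small that Lemma~\ref{lem:thin} applies and the
compact sets $J(U_i)$ are disjoint. Over the point $\bar p$, the continuous
function $\Delta$ vanishes on $\cK$ only at the sets $\Sigma_i(\bar p)$, and
$J\geq\beta_1$. By compactness, we can choose first $\theta>0$, smaller than
one quarter of the distances between the sets $J(U_i)$, and then
$\eta'\in(0,\eta)$, so that on $\cK\cap\{\norm{p-\bar p}\leq\eta'\}$:
\begin{enumerate}[label=(\alph*)]
 \item $\Delta\geq3\theta$ outside $U_1\cup\dots\cup U_m$;
 \item $\Delta$ has a positive lower bound where $|J-\beta_i|\geq\theta/2$
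 for $i=1,\dots,m$;
 \item $J>\beta_1-\theta$.
\end{enumerate}
Cover $K$ by finitely many open balls with centers $\bar p$ and radii
$\eta'(\bar p)/2$. Only these centers are used below.

\emph{Step 2: stays near lower cycles are short.}
Put $\omega_k=\log(1/\delta_k)\geq e$ and $N_k=\lceil B_1k\omega_k\rceil$.
For $B_1$ large, Lemma~\ref{lem:thin} gives
$\vol(A_{k,N_k})\leq\delta_k^{Bk}$ for all large $k$, all centers, and all
$i\geq2$. By Lemma~\ref{lem:avoid}, almost surely a stay in such a set $U_i$
which begins at a large index $k$ ends before $k+N_k$. Since $\omega_k$ is
nondecreasing, \eqref{eq:window} implies
\begin{equation}\label{eq:short}
 \sum_{j=k}^{k+N_k}b_j^2\leq
 \Bigl(\sup_{j\geq k}jb_j^2\log\omega_j\Bigr)
 \frac{1+\log(1+N_k/k)}{\log\omega_k}\longrightarrow0 .
\end{equation}

\emph{Step 3: there are few stays.}
Suppose that $k'$ is large, that $\norm{p_j-\bar p}\leq\eta'$ for
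$k'\leq j\leq k+1$, and that $(p_k,v_k)\notin U_1$. By \eqref{eq:almost} and
(b), each inequality $J_j\leq\beta_i\pm\theta$, once satisfied, remains true
up to the index $k+1$. Indeed, $J_j$ decreases when it is within $\theta/2$ of
this bound, and it never increases by more than $o(1)$.

The indices in $[k',k]$ with $J_j\in(\beta_i-\theta,\beta_i+\theta]$ therefore
form an interval $I_i$. The remaining indices form at most $m$ intervals. On
these, $J_j$ decreases by a fixed amount at each step, so their total length
is bounded by a constant. If $j$ and $j+1$ belong to $I_i$, then
$\Delta_j\leq2\theta+o(1)$. By (a) and the choice of $\theta$, this forces
$(p_j,v_j)\in U_i$. Finally, $I_1$ is empty. Otherwise
$J_k\leq\beta_1+\theta$ and, by (c), $J_{k+1}>\beta_1-\theta$, so the same
argument would give $(p_k,v_k)\in U_1$.

Thus $[k',k]$ consists of a bounded number of single indices and at most
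$m-1$ stays in sets $U_i$ with $i\geq2$. By \eqref{eq:short},
\begin{equation}\label{eq:clock}
 \sum_{j=k'}^kb_j^2=o(1)\qquad\hbox{as }k'\to\infty,
 \hbox{ uniformly over such intervals.}
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:crude} and Lemma~\ref{lem:trap},
$\norm{p_{j+1}-p_j}\leq C_2b_j^2$ for large $j$. Fix $t_0>0$ such that
$4C_2t_0\leq\eta'$ for all centers. For large $k$, choose a center with
$\norm{p_k-\bar p}<\eta'/2$ and an index $k'$ with
$t_0\leq\sum_{j=k'}^kb_j^2\leq2t_0$. Since $b_j\to0$ and $\sum b_j^2=\infty$,
this index exists and tends to infinity with $k$. We have
$\norm{p_j-\bar p}\leq\eta'$ for $k'\leq j\leq k+1$. If $k$ is large,
\eqref{eq:clock} excludes $(p_k,v_k)\notin U_1$. Every point of $U_1$ is
within $2\varepsilon$ of $\Sigma$.
\end{proof}

\subsection{The motion along the manifold}

The last step is the differential inclusion argument for subgradient
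methods~\cite{BHS,DDKL}. We give it in the form needed here.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is part of Lemma~\ref{lem:ac}. Consider an orbit which
approaches $K$ and satisfies the conclusion of Proposition~\ref{prop:align}.
Let $(\tilde p_k,\tilde v_k)\in\Sigma$ be nearest to $(p_k,v_k)$, and put
$u_k=\tilde v_k/\norm{\tilde v_k}$. The vector $w_k$ of Lemma~\ref{lem:step}
is
$$
 w_k=b_k\Bigl(\tilde v_k+
 \frac{H(\tilde p_k)\tilde v_k}{\norm{H(\tilde p_k)\tilde v_k}^\alpha}
 +o(1)\Bigr).
$$
Hence $w_k/\norm{w_k}=u_k+o(1)$, and $t_k=\frac h2\norm{w_k}^2$ lies between
$cb_k^2$ and $Cb_k^2$. By \eqref{eq:step} and \eqref{eq:subdiff},
\begin{equation}\label{eq:subgradient}
 \frac{p_{k+1}-p_k}{t_k}\in-\partial S(\tilde p_k)+o(1),\qquad
 \tilde p_k-p_k\to0,\qquad t_k\to0,\qquad\sum_kt_k=\infty .
\end{equation}

Interpolate the points $p_k$ linearly, giving the duration $t_k$ to the step
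$k$. Let $p_{k_\nu}\to\bar p$ with $k_\nu\to\infty$. The interpolations
started at $k_\nu$ are uniformly Lipschitz. A subsequence converges locally
uniformly to a curve $\gamma:[0,\infty)\to K$ with $\gamma(0)=\bar p$, whose
values are cluster points. By \eqref{eq:subgradient} and the convergence
theorem for upper semicontinuous maps with compact convex
values~\cite[Section~1.4]{AC}, we have $\dot\gamma\in-\partial S(\gamma)$
almost everywhere.

Let $t>0$ be a time at which $\gamma$ and $S\circ\gamma$ are differentiable,
and let $u$ be a unit leading eigenvector of $H(\gamma(t))$. The function
$S(\gamma(\cdot))-\inner{H(\gamma(\cdot))u}{u}$ has a minimum at $t$. Thus
$(S\circ\gamma)'(t)=\inner{\Gamma(\gamma(t),u)}{\dot\gamma(t)}$. Taking convex
combinations gives $(S\circ\gamma)'=-\norm{\dot\gamma}^2$ almost everywhere.
Consequently,
\begin{equation}\label{eq:critical}
 S(\gamma(t))\geq S(\bar p)\hbox{ for some }t>0
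 \quad\Longrightarrow\quad0\in\partial S(\bar p).
\end{equation}

Suppose that $S(p_k)$ does not converge. By (F2), we can choose $a<a'$
strictly between its lower and upper limits, with $a$ not a critical value on
$K$. There are indices $k_\nu<l_\nu$ tending to infinity such that
$$
 S(p_{k_\nu})\leq a,\qquad S(p_j)>a\quad(k_\nu<j\leq l_\nu),\qquad
 S(p_{l_\nu})\geq a'.
$$
After extraction, $p_{k_\nu}\to\bar p$ with $S(\bar p)=a$. Since $S$ is
Lipschitz on $K$, the durations of these passages have a positive lower
bound. The limit curve therefore satisfies $S(\gamma(t))\geq a$ for small
$t>0$. This contradicts \eqref{eq:critical}, and (ii) follows.

Now $S$ is constant on the cluster set, so \eqref{eq:critical} gives (i).
Statement (iii) follows from
$\norm{\nabla f(x_k)}=b_k(\sigma(S(\tilde p_k))+o(1))$. Finally, the cluster
set is connected because $x_{k+1}-x_k\to0$. If the critical points are
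isolated, it is a single point.
\end{proof}

\subsection{Three consequences}

\begin{corollary}[Compact manifolds]\label{cor:compact}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $M$ is compact,
that the initial point is sufficiently close to $M$, and that $b_{k_0}$ is
sufficiently small. Then {\rm(i)--(iii)} hold almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:crude} with $K=M$, a small tube around $M$ is invariant and
$z_k\to0$. Thus $\cE$ has probability one.
\end{proof}

\begin{corollary}[Polyak--\L ojasiewicz functions]\label{cor:pl}
Let $f$ be analytic and nonconstant, with an $L$-Lipschitz gradient, and
suppose that $\norm{\nabla f}^2\geq c\,(f-\inf f)$ on $\R^n$ for some $c>0$.
Let $0<h<1/L$, and let Assumption~2 and \eqref{eq:window} hold. Almost surely
$f(x_k)\to\inf f$, and if $(x_k)$ is bounded, then {\rm(i)--(iii)} hold with
$M=\operatorname{argmin}f$.
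\end{corollary}

\begin{proof}
For an analytic function satisfying this inequality, the minimizers form an
analytic submanifold whose tangent space is the kernel of the
Hessian~\cite{RB}. Hence Assumption~1 holds. Put $s_k=\norm{\nabla f(x_k)}$.
The perturbed descent estimate \cite[Lemma~1]{AdlyLe} and Young's inequality
give
$$
 f(x_{k+1})-f(x_k)\leq-\frac h2\bigl(s_k^2-L^2\rho_k^2s_k^{2(1-\alpha)}\bigr)
 \leq-\frac h4s_k^2+Cb_k^2 .
$$
The Polyak--\L ojasiewicz inequality then yields $f(x_k)\to\inf f$. All
cluster points lie in $M$, and Theorem~\ref{thm:main} applies.
\end{proof}

For deep linear networks, whose flattest minimizers are described
in~\cite{MM}, the selection is global. The proof uses a convexity argument of
Kempf--Ness type~\cite{KN}.

\begin{corollary}[Deep linear networks]\label{cor:deep}
Let $f(W_1,\dots,W_N)=\frac12\norm{W_N\cdots W_1-A}_F^2$, where the matrices
are square and $A$ is invertible. Let $M$ be the set of zeros of $f$ at which
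$hS<1$. Under Assumption~2 and \eqref{eq:window}, almost surely on $\cE$,
$$
 \lambda_{\max}(\nabla^2f(x_k))\longrightarrow\min\{S(p):f(p)=0\}.
$$
\end{corollary}

\begin{proof}
The product map is a submersion at each zero of $f$. Hence Assumption~1 holds
if $M$ is nonempty, and on the zero set
$$
 S=\max_{\norm Y_F=1}\sum_{j=1}^N\norm{B_j}_F^2,\qquad
 B_j=(W_N\cdots W_{j+1})^\top Y\,(W_{j-1}\cdots W_1)^\top .
$$
Let $(W_j)$ be critical. Any other zero has the form $(Q_jW_jQ_{j-1}^{-1})$,
with $Q_j$ invertible and $Q_0=Q_N=I$. Write $Q_j=O_je^{X_j}$ with $O_j$
orthogonal and $X_j$ symmetric. The orthogonal factors do not change $S$.
Along the curve of zeros $(e^{tX_j}W_je^{-tX_{j-1}})$, the $j$th term is
$\lVert e^{-tX_j}B_je^{tX_{j-1}}\rVert_F^2$, a nonnegative combination of
exponentials in $t$. Thus $S$ is convex along this curve. Its right derivative
at $t=0$ is nonnegative by criticality, so its value at $t=1$ is not smaller
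than at $t=0$. Every critical point is therefore a global minimizer of $S$.
\end{proof}

\section{Sharpness of the conditions}\label{sec5}

Let $(b_k)$ be as in Assumption~2. We call it \emph{selecting} if there is a
sequence $(\delta_k)$, as in that assumption, for which conclusion (i) of
Theorem~\ref{thm:main} holds almost surely on $\cE$, for every $(f,M,h)$
satisfying Assumption~1, every starting index, and every initial density.

\begin{theorem}[The selecting schedules]\label{thm:window}
Suppose that $kb_k^2$ is eventually monotone. Then $(b_k)$ is selecting if
and only if
$$
 \sum_kb_k^2=\infty\qquad\hbox{and}\qquad kb_k^2\to0 .
$$
In particular, no sequence $b_k=ck^{-a}$ with $a>0$ is selecting, and
$b_k=ck^{-1/2}(\log k)^{-a}$ is selecting exactly when $0<a\leq1/2$.
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:main} and Remark~\ref{rem:delta}.
Necessity follows from Propositions~\ref{prop:fast} and~\ref{prop:slow} below,
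which hold for every $(\delta_k)$ and all values of the $\xi_k$.

\subsection{A floor that vanishes too quickly}

\begin{proposition}\label{prop:fast}
Let Assumption~1 hold, let $\sum b_k^2<\infty$, and let $\bar p\in M$ be
noncritical. For every large $k_0$, there is a nonempty open set of initial
points whose orbits converge to, or stop at, noncritical points of $M$.
\end{proposition}

\begin{proof}
Take a compact neighborhood $K$ of $\bar p$ in $M$ without critical points.
For large $R$ and $k_0$, inequality \eqref{eq:vbound} preserves the bound
$\norm{v_k}<R$ as long as $p_k\in K$. By \eqref{eq:crude}, the total length of
$(p_k)$ is then at most $C\sum_{k\geq k_0}b_k^2$. If $k_0$ is large and
$p_{k_0}$ is near $\bar p$, the sequence $(p_k)$ stays in $K$ and converges,
while $z_k\to0$.
\end{proof}

This obstruction cannot be avoided by choosing the radius adaptively. In the
next example $M$ lies in the line $z=0$ and $S=1+t^2$, so the origin is the
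only critical point.

\begin{proposition}[Arbitrary radius rules]\label{prop:any}
Let $f(t,z)=\frac12(1+t^2)z^2$, and let $x_k=(t_k,z_k)$ satisfy
$x_{k+1}=x_k-h\nabla f(x_k+\tau_k\nabla f(x_k))$ with arbitrary $\tau_k\geq0$.
If $\sum\norm{\nabla f(x_k)}^2<\infty$ and no $t_k$ is exactly zero, then
$t_k$ has a nonzero limit.
\end{proposition}

\begin{proof}
The perturbed point has the coordinates $\hat t_k=(1+\tau_kz_k^2)t_k$ and
$\hat z_k=(1+\tau_k(1+t_k^2))z_k$, and
$$
 z_{k+1}=z_k-h(1+\hat t_k^{\,2})\hat z_k,\qquad
 t_{k+1}=\bigl(1-h(1+\tau_kz_k^2)\hat z_k^2\bigr)t_k .
$$
The hypothesis gives $\sum z_k^2<\infty$, and the first equation gives
$\sum\hat z_k^2<\infty$. Also $\tau_kz_k^2\leq z_k\hat z_k\to0$. The factors
in the second equation are nonzero and differ from one by a summable
sequence. Their product has a nonzero limit.
\end{proof}

Square-summability of the gradients is the estimate behind the convergence of
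the clipped rule in~\cite{AdlyLe}. On this example it excludes asymptotic
selection of the flattest minimizer. The proposition also shows that the
stationarity rate $(k\log k)^{-1/2}$ of Remark~\ref{rem:delta} cannot in
general be replaced by $k^{-1/2}(\log k)^{-a}$ with $a>1/2$.

\subsection{A floor that vanishes too slowly}

Let $\psi(q)=\int_0^q(1+s)e^{-2s}\,ds$. For $a,\nu>0$, consider
\begin{equation}\label{eq:example}
 f(t,z_1,z_2)=\tfrac12\bigl(1+a\psi(\nu t)\bigr)z_1^2
             +\tfrac12\bigl(1+a\psi(-\nu t)\bigr)z_2^2,\qquad h=\tfrac12 .
\end{equation}
Put $q=\nu t$ and $M=\{z=0,\ |q|<2\}$. Assumption~1 holds for small $a$. For
$|q|\leq1$ we have $S=1+a\psi(|q|)$. The only critical point in this range is
$q=0$, where the two positive eigenvalues cross.

\begin{proposition}[Persistent oscillation]\label{prop:slow}
Suppose that $kb_k^2$ is eventually monotone, with a limit in $(0,\infty]$.
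There are $a$ and $\nu$ such that, for every large $k_0$, the orbits from a
nonempty open set belong to $\cE$ and cluster at every point of the segment
$\{z=0,\ |q|\leq1/2\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: properties of $\psi$.}
The odd function $\chi(q)=\psi(q)-\psi(-q)$ is positive on $(0,1]$, hence on
$(0,Q_1]$ for some $Q_1\in(1,2)$. For $0<q\leq1/2$ we have
$e^{4q}>1+4q\geq(1+q)/(1-q)$, that is, $\psi'(-q)>\psi'(q)$. It follows that
$\int_q^{1/2}\chi/\psi'>0$ for $-1/2\leq q<1/2$. By continuity, there are
$Q\in(1/2,1)$ and $c_3>0$ such that
\begin{equation}\label{eq:mean}
 \int_q^{q'}\frac{\chi(s)}{\psi'(s)}\,ds\geq c_3(q'-q)
\end{equation}
whenever $q'$ is close to $1/2$ and $q\leq q'$ lies in a small neighborhood
of $[-Q,1/2]$.

\emph{Step 2: the recursion.}
We choose, in this order, a small $\eta$, a small $a\leq\eta$, a large $\nu$,
and a large $k_0$. The constants in $O(\eta)$ depend only on $\alpha$. Write
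$\lambda_1(q)=1+a\psi(q)$ and $\lambda_2(q)=1+a\psi(-q)$. With
$\tau=\rho_k\norm{\nabla f}^{-\alpha}$, the perturbed point has the
coordinates $\hat q=q+O(\nu^2\tau\norm z^2)$ and
$\hat z_i=(1+\tau\lambda_i(q))z_i$. One step is
\begin{equation}\label{eq:exact}
 z_i^+=-\Bigl[\tfrac12\lambda_i(\hat q)\bigl(1+\tau\lambda_i(q)\bigr)-1\Bigr]z_i,
 \qquad
 q^+=q-\frac{a\nu^2}4\bigl[\psi'(\hat q)\hat z_1^2-\psi'(-\hat q)\hat z_2^2\bigr].
\end{equation}
Put $R_k=\norm{z_k}/b_k$ and $R_*=3^{-1/\alpha}$. For $R_k$ near $R_*$ and
$|q_k|\leq Q_1$,
$$
 R_{k+1}=\tfrac12\bigl(R_k^{1-\alpha}-R_k\bigr)+O(a)+o(1).
$$
The limiting map fixes $R_*$, with derivative $1-3\alpha/2\in(-1,1)$. Thus
$|R_k-R_*|\leq\eta$ is preserved. The increments of $q_k$ are then $o(1)$.
They point inward near $\pm Q_1$, because $\psi'(-Q_1)<0<\psi'(Q_1)$. Hence
$|q_k|\leq Q_1$ is also preserved, and the orbit belongs to $\cE$.

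In this region $\tau=3+O(\eta)$, and the brackets multiplying $z_i$ in
\eqref{eq:exact} equal $1+O(\eta)$. Let $\zeta=\log|z_1/z_2|$,
$Z=\log(1/\eta)$, and $A=4a\nu^2R_*^2$. From \eqref{eq:exact},
\begin{align}
 \zeta_{k+1}-\zeta_k&=\tfrac72a\bigl(\chi(q_k)+O(\eta)\bigr),\label{eq:zeta}\\
 q_{k+1}-q_k&=-Ab_k^2\bigl(\psi'(q_k)+O(\eta)\bigr)
 \qquad\hbox{if }\zeta_k\geq Z.\label{eq:q}
\end{align}

\emph{Step 3: one passage.}
We claim that a state with $q\geq1/2$ and $\zeta\geq Z$ is followed by a state
with $q\leq-1/2$ and $\zeta\leq-Z$.

While $q_j\geq1/2$, the variable $\zeta_j$ increases and $q_j$ decreases by at
least $cAb_j^2$. Since $\sum b_j^2=\infty$, there is a first later index $k$
with $q_k<1/2$. It satisfies $q_k=1/2-o(1)$ and $\zeta_k\geq Z$.

Let $l>k$ be the first index at which $q_l<-Q$, or $\zeta_l<Z$, or
$l>(1+\eta)k$. The hypothesis on $(b_k)$ gives $kb_k^2\geq c_*>0$ and
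$b_j^2=(1+O(\eta))b_k^2$ for $k\leq j<l$. Since $\psi'$ is positive on
$[-Q,1/2]$, equation \eqref{eq:q} implies
$$
 l-k\leq\frac C{Ab_k^2}\leq\frac{Ck}{Ac_*}\leq\eta k
$$
when $\nu$ is large. This excludes the third alternative. Dividing
\eqref{eq:zeta} by \eqref{eq:q} and summing, we obtain
$$
 \zeta_l-\zeta_k=\frac{7a}{2Ab_k^2}
 \int_{q_l}^{q_k}\Bigl(\frac{\chi(s)}{\psi'(s)}+O(\eta)\Bigr)ds\geq0
$$
by \eqref{eq:mean}. This excludes the second alternative. Hence $q_l<-Q$ and
$\zeta_l\geq Z$.

After the index $l$, and as long as $\zeta_j\geq Z$, we have
$q_j\leq-Q+o(1)$, because the increments of $q_j$ are $o(1)$ and are negative
on $[-Q,1/2]$. By \eqref{eq:zeta}, $\zeta_j$ decreases by at least $ca$ at
each step with $q_j\leq-1/2$. It therefore falls below $Z$, and then below
$-Z$ after a bounded number of further steps. During these last steps $q_j$
changes by $o(1)$ and remains below $-1/2$. This proves the claim.

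The iteration is symmetric under $(q,z_1,z_2)\mapsto(-q,z_2,z_1)$. From the
open set
$$
 1/2<q_{k_0}<Q,\qquad|R_{k_0}-R_*|<\eta,\qquad Z<\zeta_{k_0}<\infty,
$$
the sequence $q_k$ thus crosses $[-1/2,1/2]$ infinitely often. Its increments
tend to zero, so it clusters at every point of this interval.
\end{proof}

\section{Conclusion}\label{sec6}

Exact stationarity and sharpness selection are compatible for SAM with a
constant stepsize. Among regular schedules, both are guaranteed precisely when
the scale $b_k$ of the floor satisfies $\sum b_k^2=\infty$ and $kb_k^2\to0$.
The first condition allows the iterate to travel as far as needed along the
minimizers. The second makes the delay after an eigenvalue crossing
negligible. The exponent $\alpha$ enters the criterion only through the
relation $b_k\sim\rho_k^{1/\alpha}$.

The guarantee is asymptotic, and the selection is slow, since these conditions
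force $\sum_{j\leq k}b_j^2=o(\log k)$. In general the cluster points are shown
to be critical for the sharpness, and not necessarily local minimizers of it.
When $M$ is not compact, boundedness of the trajectory is a hypothesis. We do
not know whether analyticity can be weakened, or whether the conclusion holds
for every schedule in \eqref{eq:radii} rather than almost every one.

\end{document}
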